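\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE The Price of Imperfect Traffic Prediction in Sleeping Bandits for Fast Uplink Grant Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that issues fast uplink grants must learn the utilities of $M$ devices, while an imperfect predictor lists at most $k$ of them as possibly active in each slot. Ideally, its regret would be the cost of learning plus the total prediction error $C$. In this paper, it is shown that this is impossible when an idle device cannot be told apart from a failed transmission, and the trade-off that holds instead is determined. First, for every $1\le L\le k$, a scheduler is proposed whose regret is $\widetilde O(LM/\Delta+(k/L)C)$, where $\Delta$ is the reward margin. The scheduler knows neither $C$ nor $\Delta$. Second, in massive networks, every guarantee of the form $LM/\Delta+\alpha C$ is proved to satisfy $\alpha L\ge k^{1-o(1)}$, so the whole curve is optimal. Moreover, for every network size, a multiplier $\alpha=k^{o(1)}$ forces $L\ge k^{1-o(1)}$, even if the predictions are independent and identically distributed (i.i.d.). Finally, regret $\widetilde O(\sqrt{MT}+C)$ is shown to be unattainable even if the predictions and the traffic are both i.i.d. These results separate sleeping bandits from classical bandits, in which robustness to corrupted rewards is essentially free.
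\end{abstract}
\begin{IEEEkeywords}
Machine Type Communications, Fast Uplink Grant, Sleeping Bandits, Prediction Errors, Regret Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
With a fast uplink grant, a base station (BS) assigns a resource block to a machine type device that has not asked for one. This removes the random access procedure, but it leaves the BS with two unknowns: which devices have data, and how valuable that data is. The first is handled by a traffic predictor, as in \cite{shehab}. The second has to be learned from the outcomes of past grants.

The authors in \cite{ali} combined the two tasks into a \emph{probabilistic sleeping bandit}. Their scheduler multiplies an upper confidence bound on each utility by the predicted probability of activity. Their analysis aims to separate the regret caused by learning from the regret caused by prediction errors. It yields a logarithmic term and linear terms whose coefficients are unspecified functions of the error. For a massive network, the important question is how these terms scale with the number of devices. If each error is multiplied by the number of candidates, even a very accurate predictor can be useless.

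The answer depends on the feedback. The algorithm in \cite{ali} is told whether the granted device was active, and it discards the slots in which it was not. With this extra bit, a standard argument gives the desired separation (Proposition~\ref{prop}). In the reward model of \cite{ali}, however, an idle device, an expired packet, and a channel outage all give reward zero, and in each case the BS may receive nothing. If only the reward is observed, prediction errors contaminate the utility estimates. The problem becomes a sleeping bandit with corrupted rewards.

Sleeping bandits without errors were solved in \cite{kleinberg}, with regret $O(M\log T/\Delta)$. Bandits with corrupted rewards and a fixed set of arms were introduced in \cite{lykouris} and studied further in \cite{gupta}. For a unique best arm, the work in \cite{zimmert} attains $O(M\log T/\Delta+C)$, so the two costs simply add. For changing sets of arms, the bounds that we know of come from more general models. Viewing the problem as a linear contextual bandit gives $\widetilde O(M\sqrt T+MC)$ for known $C$ \cite{he}, and bounds with higher powers of $M$ for unknown $C$ \cite{wei}. The multiplier $\sqrt M$ of \cite{liu} is proved for a fixed action set. For binary predictions, exponential weights over all priority orders \cite{kleinberg} gives $\widetilde O(\sqrt{kMT})+O(C)$, without a logarithmic guarantee. The bounds in \cite{nguyen} compare with one device at a time, which is a weaker benchmark. None of these works decides whether the two costs can be made to add.

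The main contribution of this paper is to show that they cannot, and to find the optimal trade-off. In particular:
\begin{itemize}
\item We propose a scheduler with regret $\widetilde O(LM/\Delta+(k/L)C)$ for any chosen integer $1\le L\le k$ (Theorem~\ref{thm:upper}). The predictions and the traffic may be fractional and may react to past grants.
\item We prove that the learning overhead $L$ and the error multiplier $\alpha$ of any scheduler satisfy $\alpha L\ge k^{1-o(1)}$ in massive networks (Theorem~\ref{thm:product}). This matches the upper bound along the entire curve.
\item We prove that the endpoint $L=k$ is tight for every $M\ge k$, even with i.i.d.\ predictions (Theorem~\ref{thm:dense}). For $k=M$, robustness raises the cost of learning from about $M$ to $M^{2-o(1)}$.
\item We rule out regret $\widetilde O(\sqrt{MT}+C)$ in stationary environments that do not react to the scheduler at all (Theorem~\ref{thm:iid}).
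\end{itemize}

Several known tools are used. The scheduler builds on the staged elimination of \cite{auer}, the geometrically decreasing sampling rates of \cite{lykouris,gupta}, pairwise tests in the spirit of \cite{birge}, and the Prod update of \cite{prod}. The lower bounds use the set systems of \cite{nw}. They also adapt constructions of graphs with many induced matchings, from \cite{gkk} and especially \cite{ams}. The last proof uses functions with no low-degree part, as in \cite{sherstov}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents and analyzes the scheduler. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{System Model and Problem Formulation}\label{sec:model}
One BS serves $M$ devices during $T\ge2$ slots, with one grant per slot. Device $i$ has an unknown utility distribution on $[0,1]$ with mean $\mu_i$. Slot $t$ proceeds as follows.
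\begin{enumerate}
\item The environment chooses a nonempty list $\mathcal K_t$ of at most $k\le M$ devices. For each $i\in\mathcal K_t$ it chooses a predicted activity probability $P_i(t)$ and a true activity probability $Q_i(t)$. These choices may depend on all earlier slots.
\item The BS sees $\mathcal K_t$ and $P(t)$, and grants a device $x(t)\in\mathcal K_t$, possibly at random.
\item That device is active with probability $Q_{x(t)}(t)$. The reward $Y_t$ is an independent draw of its utility if it is active, and zero otherwise. The BS observes only $Y_t$.
\end{enumerate}
The BS knows $M$, $k$, and $T$. We write $[n]=\{1,\dots,n\}$, and $\widetilde O$ hides powers of $\ln(MT)$.

The model has a second reading. Suppose that all packets have utility one and that device $i$ is active with probability $Q_i(t)\mu_i$. Then $\mu_i$ is an unknown calibration factor of the predictor, and $Y_t$ is the activity bit itself. All our lower bounds use Bernoulli rewards. Hence they also apply to a BS that does detect activity but must calibrate its predictor device by device.

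\subsection{Performance Metrics}
The \emph{regret} and the \emph{total prediction error} are
\begin{equation}
R(T)=\E\sum_{t=1}^T\Big(\max_{i\in\mathcal K_t}Q_i(t)\mu_i-Q_{x(t)}(t)\mu_{x(t)}\Big),\qquad C=\E\sum_{t=1}^Tc_t,
\end{equation}
where $c_t=\max_{i\in\mathcal K_t}|Q_i(t)-P_i(t)|$. If $Q$ is binary, the benchmark is the best active listed device, and $c_t$ is the largest of the errors $1-P_i(t)$ and $P_i(t)$ that \cite{ali} assigns to active and idle devices.

The \emph{predicted gap} of a listed device is $g_t(i)=\max_{j\in\mathcal K_t}P_j(t)\mu_j-P_i(t)\mu_i$. With $\bar R(T)=\E\sum_tg_t(x(t))$, we have
\begin{equation}\label{eq:nominal}
|R(T)-\bar R(T)|\le2C.
\end{equation}
For $\Delta\in(0,1]$, let $T_\Delta$ be the expected number of slots in which some listed device has $0<g_t(i)<\Delta$. An environment has \emph{margin} $\Delta$ if such slots never occur.

\subsection{Problem Formulation}
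For $L,\alpha\ge1$, a policy is called \emph{$(L,\alpha)$-decoupled} if
\begin{equation}\label{eq:dec}
R(T)\le \frac{LM}{\Delta}+\alpha C
\end{equation}
for every $\Delta$ and every environment with margin $\Delta$. We call $L$ the \emph{learning overhead} and $\alpha$ the \emph{error multiplier}. The two costs add, up to logarithms, when both are $\widetilde O(1)$. Our goal is to determine which pairs $(L,\alpha)$ are attainable.

\section{Proposed Sleeping Bandit Framework and Algorithm}\label{sec:alg}
Throughout this section,
\[
J=\lceil\log_2T\rceil+1,\qquad K=M(J+1),\qquad \lambda=\ln(8^JK).
\]
Thus $J+1\le\lambda=O(\ln(MT))$.

\subsection{The Case of Observed Activity}
We begin with the easy case, for comparison. Suppose that the BS is also told whether the granted device was active. Let $n_i$ count the earlier grants in which $i$ was active, and let $\hat\mu_i$ be their average reward. Consider the index $P_i(t)\min\{1,\hat\mu_i+\sqrt{\lambda/n_i}\}$, read as $P_i(t)$ if $n_i=0$. This is the index of \cite{ali} with a truncation and a fixed confidence level.

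\begin{proposition}\label{prop}
With observed activity, granting the device of largest index gives $R(T)\le\Delta T_\Delta+4C+O(\lambda^2M/\Delta)$ for every $\Delta\in(0,1]$.
\end{proposition}
\begin{proof}
By Hoeffding's inequality and a union bound, $|\hat\mu_i-\mu_i|\le\sqrt{\lambda/n_i}$ holds throughout, except with probability $1/T$. Write $x=x(t)$, $g=g_t(x)$, and $\beta=\min\{1,2\sqrt{\lambda/n_x}\}$. On this event, $g\le P_x(t)\beta\le Q_x(t)\beta+c_t$. If $g\ge\Delta$ and $g>2c_t$, then $g\le2Q_x(t)\beta$, and so $\beta\ge\Delta/2$. Hence
\[
g\le\Delta\one[0<g<\Delta]+2c_t+4Q_x(t)\beta^2/\Delta.
\]
The counter $n_x$ increases with probability $Q_x(t)$, so $\E\sum_tQ_x(t)\beta^2\le M(1+4\lambda\sum_{n\le T}1/n)$. Now apply (\ref{eq:nominal}).
\end{proof}

\subsection{Proposed Algorithm}
Without the activity bit, one mispredicted slot can bias $k$ estimates at once, and these estimates can later cause losses in $k$ different slots. To limit this effect, we split each list into groups of size $L$ and let only one member of each group use the slot for its own estimate. All members of the group are sampled, and these samples are used to correct the estimates jointly.

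\subsubsection{Arms}
If $P_i(t)\in(2^{-h-1},2^{-h}]$ with $0\le h<J$, device $i$ is represented by the arm $a=(i,h)$. This arm has mean $\nu_a=2^{-h-1}\mu_i$ and known weight $w_a(t)=2^{h+1}P_i(t)$. If $P_i(t)\le2^{-J}$, we use the arm $(i,J)$, with mean $0$ and weight $1$. There are $K$ arms, the weights lie in $[1,2]$, and
\begin{equation}\label{eq:round}
0\le P_i(t)\mu_i-w_a(t)\nu_a\le2^{-J}.
\end{equation}
Playing $a$ gives the observation $Z=Y_t/w_a(t)\in[0,1]$. Its conditional mean is within $c_t'=c_t+2^{-J}$ of $\nu_a$, and $\E\sum_tc'_t\le C+1$.

\subsubsection{Stages, groups, and owners}
Fix an integer $1\le L\le k$. The algorithm has stages $s=1,\dots,J$, each with its own separate state. We describe one stage and omit its index. For $j\ge0$, put
\[
\varepsilon=2^{-s},\qquad n=\lceil10\lambda/\varepsilon^2\rceil,\qquad p_j=\frac{2^{-j}}{LJ},\qquad m_j=\frac{n}{p_j}.
\]
Each arm has a \emph{level}, initially $0$. When the stage receives a set $S$ of arms, it splits $S$ into $\lceil|S|/L\rceil$ groups of size at most $L$. The level of a group is the smallest level of its members, and one member of that level is its \emph{owner}. A group of level $j$ has \emph{load} $2^{-j}$.

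If the total load is less than $1$, all groups are \emph{served} and the stage is \emph{passed}. In this case no group has level $0$. Otherwise, groups are served in order of decreasing load until the served load equals $1$, and the slot \emph{stops} at this stage. The value $1$ is reached exactly, because the loads are powers of two.

Each arm in a served group of level $j$ is \emph{probed}, that is, played on behalf of this stage, with probability $p_j$. These probabilities sum to at most $1/J$. The probes of all stages can therefore be drawn as mutually exclusive events.

\subsubsection{Anchors}
Once an arm $a$ has owned $m_j$ served groups of level $j$, it moves to level $j+1$ at the end of the slot. It then stores the \emph{anchor}
\begin{equation}
\theta_{a,j+1}=\min\Big\{1,\ \frac1n\sum Z\Big\},
\end{equation}
where the sum is over the probes of $a$ in those $m_j$ groups. An arm owns at most one group per slot and $m_j\ge2^j$, so levels never exceed $J$.

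\subsubsection{Corrections}
For each level $j\ge1$, the stage keeps a distribution $\rho_j$ on the integer vectors $v\in\{-2^s,\dots,2^s\}^K$. Initially, $\rho_j(v)$ is proportional to $e^{-\lambda\|v\|_1}$. Let $D_j$ be the union of the served groups of level $j$ in the current slot. Every $a\in D_j$ already has an anchor $\theta_{a,j}$, and its estimate is
\begin{equation}\label{eq:est}
\hat\nu_a=\theta_{a,j}+\varepsilon\sum_v\rho_j(v)v_a.
\end{equation}
Let $d(v,v')=\max_{a\in D_j}|v_a-v'_a|$, and let $a(v,v')$ be the first arm that attains the maximum. When an arm $a\in D_j$ is probed with outcome $Z$, define
\[
H(v,v')=\one[d(v,v')\ge8,\ a(v,v')=a]\ \operatorname{sgn}(v_a-v'_a)\Big(Z-\theta_{a,j}-\varepsilon\frac{v_a+v'_a}{2}\Big),
\]
and update
\begin{equation}\label{eq:update}
\rho_j(v)\leftarrow\rho_j(v)\Big(1+\frac\varepsilon4\sum_{v'}\rho_j(v')H(v,v')\Big).
\end{equation}
Since $|H|\le2$ and $H$ is antisymmetric, $\rho_j$ remains a probability distribution. Algorithm~\ref{alg} combines the stages.

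\begin{algorithm}[t]\small
\caption{Grouped Scheduling with Joint Corrections}\label{alg}
\begin{algorithmic}
\For{$t=1$ to $T$}
\State Let $S_1$ be the set of arms that represent $\mathcal K_t$.
\For{$s=1$ to $J$}
\State Give $S_s$ to stage $s$. If the slot stops there, leave the inner loop.
\State Using (\ref{eq:est}), let $S_{s+1}=\{a\in S_s:\ w_a(t)\hat\nu_a\ge\max_{b\in S_s}w_b(t)\hat\nu_b-64\cdot2^{-s}\}$.
\EndFor
\State Draw at most one probe and play it. If there is none, play any arm of the last set $S_s$ formed.
\State If the probe came from a group of level $j\ge1$, apply (\ref{eq:update}) in its stage.
\State Update the counts, levels, and anchors of the owners of all served groups.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of the Proposed Algorithm}
The key step bounds the error of the worst estimate in each slot.

\begin{lemma}\label{lem:est}
For each stage there are random variables $e_t\ge0$ with the following properties. Whenever the stage is passed in slot $t$, every arm that it received satisfies $|\hat\nu_a-\nu_a|\le8\varepsilon+e_t$. Moreover,
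\begin{equation}
\E\sum_te_t\le\big(4J+7\lceil k/L\rceil\big)(C+1)+80\lambda LJ^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $C_{a,j}$ be the sum of $c'_t$ over the slots in which $a$ owns a served group of level $j$. A slot has at most $\lceil k/L\rceil$ owners, so
\begin{equation}\label{eq:own}
\E\sum_{a,j}C_{a,j}\le\lceil k/L\rceil(C+1).
\end{equation}
Fix $j\ge1$. Let $v^*_a$ be $(\nu_a-\theta_{a,j})/\varepsilon$ rounded toward zero, and let $v^*_a=0$ if this anchor is never formed.

\emph{I) The vector $v^*$ is small.} Consider the slots in which $a$ owns a served group of level $j-1$. In these slots, center the variables $\one[a\text{ is probed}]Z$ by their conditional means. This gives a martingale with increments bounded by $1$ and total conditional variance at most $m_{j-1}p_{j-1}=n$. Freedman's inequality \cite{freedman} states that such a martingale exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2n+2y/3))$. For $y=n\varepsilon/2$, this is at most $2e^{-\lambda}$. Outside this event, the anchor, if formed, satisfies
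\[
|\theta_{a,j}-\nu_a|\le\varepsilon/2+C_{a,j-1}/m_{j-1}.
\]
If also $v^*_a\ne0$, the left side is at least $\varepsilon$, and so $|v^*_a|\le2C_{a,j-1}/(\varepsilon m_{j-1})$. In all cases, $|v^*_a|\le1/\varepsilon$.

The logarithm of the normalizing constant of the initial distribution $\rho^0$ is at most $3Ke^{-\lambda}=3\cdot8^{-J}$. Therefore,
\begin{equation}\label{eq:prior}
\E\ln\frac1{\rho^0(v^*)}\le\frac{2\lambda}{\varepsilon m_{j-1}}\E\sum_aC_{a,j-1}+\frac{5\lambda8^{-J}}\varepsilon.
\end{equation}

\emph{II) Estimation errors increase the weight of $v^*$.} Using $\rho_j$ and $D_j$ of slot $t$, define
\[
e_{t,j}=\varepsilon\sum_v\rho_j(v)\,d(v^*,v)\,\one[d(v^*,v)\ge8].
\]
Set $e_{t,j}=0$ if the stage is not reached or $D_j$ is empty. For $a\in D_j$, equation (\ref{eq:est}) gives $|\hat\nu_a-\nu_a|\le\varepsilon+7\varepsilon+e_{t,j}$. Hence $e_t=\sum_{j\ge1}e_{t,j}$ has the first property.

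The vector $v^*$ depends on the whole run. However, its coordinates in $D_j$ are fixed before the slot begins, and $H(v^*,v)$ depends on no others. Let $\E_t$ denote expectation given everything that precedes the draw of the probe, and set $H=0$ if this stage probes no arm of $D_j$. If $d=d(v^*,v)\ge8$, the arm $a(v^*,v)$ is probed with probability $p_j$. Thus,
\[
\E_tH(v^*,v)\ge p_j(\varepsilon d/2-\varepsilon-c'_t),\qquad \E_tH(v^*,v)^2\le4p_j.
\]
We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, Jensen's inequality, and $d/2-2\ge d/4$ for $d\ge8$. The conditional expected increase of $\ln\rho_j(v^*)$ is then at least
\[
\frac{\varepsilon p_j}{4}\Big(\frac{e_{t,j}}4-c'_t\Big).
\]
On every run, the total increase is at most $\ln(1/\rho^0(v^*))$. Consequently,
\[
\E\sum_te_{t,j}\le4(C+1)+\frac{16}{\varepsilon p_j}\E\ln\frac1{\rho^0(v^*)}
\le4(C+1)+7\,\E\sum_aC_{a,j-1}+80\lambda LJ.
\]
The last step uses (\ref{eq:prior}), $p_jm_{j-1}=n/2$, and $2^j/\varepsilon^2\le8^J$. Summing over $j$ and applying (\ref{eq:own}) proves the lemma.
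\end{proof}

\begin{theorem}\label{thm:upper}
In every environment and for every $\Delta\in(0,1]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
R(T)\le\Delta T_\Delta+O\Big(\lambda^4\frac{LM}\Delta+\lambda^2\frac kL\,C\Big),
\end{equation}
with an absolute constant. In particular, it is $(O(\lambda^4L),O(\lambda^2k/L))$-decoupled. Without any margin, $R(T)=\widetilde O(\sqrt{LMT}+(k/L)C)$.
\end{theorem}
\begin{proof}
Fix a slot. Let $e^s$ be the variable of Lemma~\ref{lem:est} for stage $s$, and let $E_t=\sum_se^s$. Put $f(a)=w_a(t)\nu_a$ and $F_s=\max_{a\in S_s}f(a)$.

If stage $s$ is passed, it estimates each $f(a)$ within $16\varepsilon+2e^s$. So every surviving arm has $f(a)\ge F_s-96\varepsilon-4e^s$. A best arm of $S_s$ can be removed only if $e^s>8\varepsilon$. In that case, the arm with the largest estimate survives and has value at least $F_s-32\varepsilon-4e^s\ge F_s-8e^s$. Hence $F_{s+1}\ge F_s-8e^s$ in all cases. Together with (\ref{eq:round}), this gives
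\begin{equation}\label{eq:gap}
g_t(a)\le200\cdot2^{-s}+8E_t\qquad\text{for all }a\in S_s,
\end{equation}
where arms are identified with their devices. For $s=1$ this is trivial.

Charge slot $t$ to the stage $\sigma$ that made the probe. If there is no probe, let $\sigma\le J+1$ be the index of the last set formed. The played arm lies in $S_\sigma$. By (\ref{eq:gap}), its gap $g$ satisfies
\begin{equation}\label{eq:split}
g\le\Delta\one[0<g<\Delta]+16E_t+200\cdot2^{-\sigma}\one[2^\sigma<400/\Delta].
\end{equation}
Indeed, if $200\cdot2^{-\sigma}\le\Delta/2$ and $g\ge\Delta$, then $g\le g/2+8E_t$.

At a stage $s\le J$, the served groups owned by one arm at one level have total load at most $m_j2^{-j}=nLJ$. The total served load is therefore at most $K(J+1)nLJ=O(\lambda^4LM4^s)$. This bounds both the number of slots that stop at the stage and its expected number of probes. So the last term of (\ref{eq:split}) sums to $O(\lambda^4LM/\Delta)$ in expectation, with the slots having $\sigma=J+1$ contributing at most $50$.

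By Lemma~\ref{lem:est}, $\E\sum_tE_t=O(\lambda^2(k/L)(C+1)+\lambda^4L)$. Since $k\le M$, equation (\ref{eq:nominal}) now gives (\ref{eq:upper}). For the last claim, use $T_\Delta\le T$ and $\Delta=\sqrt{LM/T}$ if $LM\le T$, and use $R(T)\le T$ otherwise.
\end{proof}

With $L=1$, the scheduler learns at the error-free rate and pays about $k$ per unit of prediction error. With $L=k$, it pays a polylogarithmic amount per unit of error and spends $k$ times more on learning. We next show that this exchange cannot be avoided.

\section{Fundamental Limits}\label{sec:lower}
In this section, all utilities are Bernoulli and every listed device has $P_i(t)=1/2$. Symbols introduced inside a proof are local to it.

\subsection{Hiding Valuable Devices}
The first two bounds share one mechanism. A \emph{reference} device with $\mu=5/8$ is always listed. The rest of the list is generated from external randomness and past grants. In the \emph{null environment}, all other devices have $\mu_i=1/2$, and $Q=P$. Let $\E_0$ and $R_0$ denote expectation and regret in this environment. The expected number of non-reference grants is $16R_0$.

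Now fix a set $X$ of non-reference devices. Declare some slots \emph{crowded}, by a rule that depends only on time and on the external randomness. A listed device of $X$ is \emph{fresh} if the slot is not crowded and the device has received no grant in an earlier uncrowded slot. Otherwise it is \emph{masked}.

For signs $\sigma\in\{\pm1\}^X$, the environment $\mathcal E_\sigma$ changes the utilities on $X$ to $\mu_i=1/2+\sigma_i/4$. Masked devices have $Q_i(t)=1/(4\mu_i)\in\{1/3,1\}$, and all other listed devices have $Q_i(t)=1/2$. These environments and the null environment have margin $1/16$.

\begin{lemma}\label{lem:mask}
For every policy, on average over uniform signs,
\[
R(T)\ge\tfrac1{32}\E_0\#\{\text{slots with a fresh device}\},\qquad
C\le\tfrac12\E_0\#\{\text{slots with a masked device}\}.
\]
\end{lemma}
\begin{proof}
Include the external randomness in the history. A grant to a fresh device $i$ has a Bernoulli reward with mean $1/4+\sigma_i/8$. Every other non-reference grant has mean $1/4$. Each device is granted at most once while fresh. So the likelihood of a history contains at most one factor that involves $\sigma_i$, and this factor averages to its null value. Hence the averaged law of the history is the null law. Moreover, given the history, the sign of every currently fresh device is uniform.

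Given the history and the list, the BS therefore earns at most $5/16$ in expectation. If a fresh device is listed, the expected benchmark is at least $\frac12(\frac38+\frac5{16})=\frac{11}{32}$. This proves the first bound. For the second, $c_t\le1/2$ always, and $c_t=0$ unless a device is masked.
\end{proof}

We also need a standard set system \cite{nw}.

\begin{lemma}\label{lem:design}
Let $\delta\in(0,1)$, $q=\lceil4^{1/\delta}\rceil$, and $\ell\ge1$. There are $2^\ell$ sets $A_u\subseteq[q\ell]$ of size $\ell$ such that $|A_u\setminus A_{u'}|\ge(1-\delta)\ell$ whenever $u\ne u'$.
\end{lemma}
\begin{proof}
At most $2^\ell q^{(1-\delta)\ell}\le2^{-\ell}q^\ell$ words of $[q]^\ell$ agree with a given word in more than $\delta\ell$ positions. So we can greedily choose $2^\ell$ words that pairwise agree in at most $\delta\ell$ positions. Take their graphs in $[\ell]\times[q]$.
\end{proof}

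\subsection{Optimality of the Trade-off in Massive Networks}
\begin{theorem}\label{thm:product}
There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$, $k\ge3$, $M\ge k^{\lceil4^{1/\delta}\rceil}$, and $T\ge2k^2M$. Then every $(L,\alpha)$-decoupled policy satisfies
\begin{equation}
\alpha L\ge c\,k^{1-\delta}.
\end{equation}
If (\ref{eq:dec}) is required only when the lists and predictions are fixed in advance, then $\alpha^2L\ge c\,k^{1-\delta}$.
\end{theorem}
\begin{proof}
Let $k_0=2^\ell\ge k/2$ be the largest power of two below $k$, and put $\kappa=k_0^{1-\delta}$. Since $\alpha\ge1$, we may assume that $L\le2^{-24}\kappa$. Let $N$ be an integer with $2^{11}L\le N\le k_0$, and take sets $A_1,\dots,A_N$ from Lemma~\ref{lem:design}.

Arrange as many non-reference devices as possible into disjoint copies of $\{0,1\}^{q\ell}$. This uses $M'\ge M/4$ devices. For $u\in[N]$, a \emph{$u$-block} is a set of $k_0$ devices in one copy that agree outside $A_u$. For each $u$, these blocks partition the $M'$ devices.

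Create one \emph{event} for each $u$ and each $u$-block. There are $H=NM'/k_0\le M$ events. They occur one after another, and each lasts $\tau=\lfloor T/H\rfloor\ge T/(2H)$ slots. During an event, the list consists of the reference and the devices of the block. In the \emph{closed-loop} version, a device of the block leaves the list for the rest of the event once it is granted. In the \emph{fixed} version, it stays. Any remaining slots list only the reference.

Choose $u\in[N]$ and $w\in\{0,1\}^{A_u}$ uniformly. Let $X$ contain the devices $x$, in all copies, with $x|_{A_u}=w$. Declare every slot outside the $u$-events crowded. Each $u$-block contains exactly one device of $X$. For $u'\ne u$, a $u'$-block meets $X$ only if its fixed coordinates agree with $w$ on $A_u\setminus A_{u'}$. This holds for at most a fraction $1/\kappa$ of the $u'$-blocks. Hence at most $T/\kappa$ crowded slots list a device of $X$.

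Call a $u$-event \emph{touched} if its device of $X$ is granted during it. Each non-reference grant touches an event for only one of the $Nk_0$ pairs $(u,w)$. By (\ref{eq:dec}), $R_0\le16LM\le64LM'$. So, on average over $(u,w)$, the null expected number of touched events is at most
\[
\frac{16R_0}{Nk_0}\le\frac{2^{10}L}{N}\cdot\frac HN\le\frac H{2N}.
\]
There are $H/N$ events of type $u$, and an untouched one lists a fresh device throughout. A device is masked in an uncrowded slot only in a touched event of the fixed version. Lemma~\ref{lem:mask} thus gives, on average over $(u,w,\sigma)$,
\[
R(T)\ge\frac T{128N},\qquad C\le\frac T{2\kappa}+\frac{2^9LT}{N^2},
\]
where the last term is absent in the closed-loop version. Also, $16LM\le NM/128\le T/(256N)$. Averaging (\ref{eq:dec}) yields
\[
\frac1{256}\le\alpha\Big(\frac N{2\kappa}+\frac{2^9L}N\Big),
\]
again without the last term in the closed-loop version. Take $N=\lceil2^{11}L\rceil$ in that version, and $N=\lceil2^{11}\sqrt{L\kappa}\rceil$ in the fixed version. Both choices are admissible because $L\le2^{-24}\kappa$, and they give the two claims.
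\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:product} together determine the trade-off. Let $k\to\infty$ with $\ln M/\ln k\to\infty$, $T\ge2k^2M$, and $\ln T=k^{o(1)}$. Then, for every $\beta\in[0,1]$, the smallest error multiplier that is compatible with learning overhead $k^{\beta+o(1)}$ is $k^{1-\beta+o(1)}$. In the hard instance, the lists react to the scheduler only in that a served device goes back to sleep.

\subsection{Networks of Any Size}
The next result removes the condition on $M$ at the robust end of the curve. The lists are now i.i.d., and their distribution may be known to the BS.

\begin{theorem}\label{thm:dense}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $k$, all $M\ge k$, and all $T$. Consider environments with margin $1/16$ and i.i.d.\ lists and predictions. If a policy has regret at most $Mk^{1-\delta}$ in all of them with $Q=P$, then in one of them
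\begin{equation}
R(T)\ge k^{-\delta}T+k^\gamma C.
\end{equation}
\end{theorem}
\begin{proof}
Put $\eta=8\cdot2^{-18/\delta}$, and let $d$ be the largest integer with $(8/\eta)^{(d+1)/2}\le k-1$. Then
\begin{equation}\label{eq:kd}
k^{-\delta}\le2^{-9d},\qquad k^2\le4(8/\eta)^{d+2}.
\end{equation}
Let $B_r$ be the ball of radius $r$ about the origin in $\mathbb R^d$. We place $k-1$ points in $B_2$, as specified below. We then form $G=\lfloor(M-1)/(k-1)\rfloor\ge M/(2k)$ copies, each with one device at every point.

In each slot, choose a uniform copy and a uniform $y\in B_3$. List the reference and the devices of that copy within distance $1$ of $y$. Independently, choose one uniform $\omega\in B_1$. Let $X$ contain the devices, in all copies, within distance $1$ of $\omega$. A slot is crowded if $\|y-\omega\|\le2-4\eta$.

\emph{I) Many slots list a device of $X$, and few are crowded.} The event $\|y-\omega\|\le2-2\eta$ has probability $\beta=((2-2\eta)/3)^d\ge2^{-d}$. On this event, the intersection of the unit balls about $y$ and $\omega$ contains an ellipsoid centered at their midpoint. Its semi-axes are $\eta/2$ along $y-\omega$ and $\sqrt{\eta/2}$ in the other directions, since $(1-\eta/2)^2+\eta/2\le1$. It fills at least a fraction $(\eta/8)^{(d+1)/2}\ge1/(k-1)$ of $B_2$.

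So $k-1$ independent uniform points hit this ellipsoid with probability at least $1/2$. We can therefore fix a placement for which a slot lists a device of $X$ with probability at least $\beta/2$. A slot is crowded with probability $((2-4\eta)/3)^d\le\beta e^{-\eta d}$.

\emph{II) Few uncrowded slots have a masked device.} Suppose that a device of $X$ at the point $x$ is listed in an uncrowded slot. By the parallelogram law,
\[
\|y+\omega-2x\|^2=2\|y-x\|^2+2\|\omega-x\|^2-\|y-\omega\|^2\le16\eta.
\]
Put $\zeta=(16\eta)^{d/2}$. For fixed $(x,y)$, this inequality has probability at most $\zeta$ over $\omega$. For fixed $(x,\omega)$, it has probability at most $\zeta$ over $y$.

The null history is independent of $\omega$. Hence at most $16R_0\zeta$ devices of $X$, in expectation, are ever granted in an uncrowded slot. Each of them is listed in a given later slot, with that slot uncrowded, with probability at most $\zeta/G$. By (\ref{eq:kd}), the probability that a given slot is uncrowded and has a masked device is at most
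\[
\frac{16R_0\zeta^2}G\le32k^{2-\delta}(16\eta)^d\le128(8/\eta)^24^{-d}\le\beta e^{-\eta d}
\]
for large $d$.

Lemma~\ref{lem:mask} now gives, on average over $(\omega,\sigma)$,
\[
R(T)\ge\frac{\beta T}{32}\Big(\frac12-2e^{-\eta d}\Big),\qquad C\le\beta Te^{-\eta d}.
\]
For large $d$, some choice of $(\omega,\sigma)$ therefore has $R(T)-e^{\eta d/2}C\ge\beta T/100\ge k^{-\delta}T$. Finally, $k\le(8/\eta)^d$ for large $d$, so we can take $\gamma=\eta/(2\ln(8/\eta))$.
\end{proof}

For $T\ge2Mk$, it follows that an $(L,\alpha)$-decoupled policy with $\alpha=k^{o(1)}$ has $L\ge k^{1-o(1)}$. At the horizon $T=\lfloor Mk^{1-\delta}\rfloor$, the hypothesis of the theorem holds for every policy. So the term $\sqrt{kMT}$, which Theorem~\ref{thm:upper} gives at $L=k$, cannot be reduced by a power of $k$ uniformly in $T$ while the multiplier stays $k^{o(1)}$.

\subsection{Stationary Traffic}
In the previous constructions, the environment reacts to past grants. We now show that the two costs fail to add even without such reactions. Call an environment \emph{stationary} if $(\mathcal K_t,P(t),Q(t))$ is drawn from a fixed distribution, independently of the past. The benchmark is then the reward of a fixed scheduling rule that knows $Q(t)$ and the utilities.

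\begin{theorem}\label{thm:iid}
For every integer $a\ge1$ there is $c_a>0$ such that the following holds for all sufficiently large $M$, for $k=M$, and for all $T\ge M^2$. Every policy has a stationary environment in which
\begin{equation}
R(T)\ge M^{c_a}\sqrt{MT}+(\ln M)^aC.
\end{equation}
\end{theorem}
\begin{proof}
The idea is to cancel the advantage of the good devices in rare slots that list many of them together. A single prediction error is then shared among all these devices.

Fix the constants
\[
r=2a+1,\qquad\delta=\frac1{20r},\qquad q=4^{20r},\qquad d=8(qr+1).
\]
Let $\ell$ be the largest multiple of $20r$ with $M_0=2^{q\ell}\le M$. Put $n=2^{\ell/r}$, so that $M_0=n^{qr}=\Theta(M)$. Let $m$ be the power of two in $[\ell,2\ell)$, let $b=\lceil\sqrt\ell\rceil$, and define $\Delta$ by $\Delta^2T=M_0n^{1/4}$. Asymptotic notation refers to $M\to\infty$ with $a$ fixed. It is uniform in $T\ge M^2$ and in the policy.

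\emph{I) The lists.} Use the devices $x\in\{0,1\}^{q\ell}$ and $N=2^{(1-2\delta)\ell}$ sets $A_u$ from Lemma~\ref{lem:design}. Identify each $\{0,1\}^{A_u}$ with $[n]^r$. In every slot, draw independent uniform $y^{u,h}_j\in[n]$ for $u\in[N]$, $h\in[r]$, and $j\in[m]$. Say that $x$ is \emph{listed by $u$} if
\[
x|_{A_u}=(y^{u,1}_{j_1},\dots,y^{u,r}_{j_r})\quad\text{for some }\mathbf j\in[m]^r.
\]
The list consists of the devices that are listed by some $u$. We include all the $y^{u,h}_j$ in the history.

A \emph{class} is a pair $\omega=(u,w)$ with $w\in\{0,1\}^{[q\ell]\setminus A_u}$. There are $M_0n^{-1/10}$ classes. Let $X_\omega$ contain the devices that agree with $w$ outside $A_u$. A slot is \emph{crowded} for $\omega$ if some $u'\ne u$ lists a device of $X_\omega$. This has probability at most
\begin{equation}\label{eq:crowd}
Nm^r2^{-(1-\delta)\ell}=m^rn^{-1/20}.
\end{equation}
A grant is \emph{live} for $\omega$ if it goes to $X_\omega$ in a slot that is not crowded for $\omega$. Let $N_\omega$ count these grants. A grant to a device listed by $u'$ can be live only for the unique class $(u',w)$ that contains the device. Hence $\sum_\omega N_\omega\le T$.

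Let $\PP_0$ be the law of the history when all rewards are independent Bernoulli$(1/4)$ variables. Fix a class $\omega=(u,w)$ with $\E_0N_\omega\le Tn^{1/10}/M_0$. For $N^*=\lceil Tn^{1/5}/M_0\rceil=o(T)$, Markov's inequality gives
\begin{equation}\label{eq:few}
\PP_0(N_\omega\ge N^*)\le n^{-1/10}.
\end{equation}

\emph{II) A compensating function.} Let $V$ be binomial with parameters $m-1$ and $1/m$. Let $\mathcal L_1,\dots,\mathcal L_d$ be the Lagrange polynomials for the nodes $b,2b,\dots,db$. These nodes are below $m$ for large $M$. Define
\[
\phi(ib)=\frac{\E\mathcal L_i(V)}{\PP(V=ib)}\quad(i\in[d]),\qquad\phi=0\text{ at all other integers}.
\]
By interpolation,
\begin{equation}\label{eq:moment}
\E[\phi(V)p(V)]=\E\,p(V)\qquad\text{for every polynomial $p$ of degree less than }d.
\end{equation}
We have $|\mathcal L_i(V)|\le(V+d)^d$ and $\E e^V\le e^{e-1}$, so $\E\mathcal L_i(V)=O(1)$. Also, $\PP(V=j)\ge m^{-j}/e$. Thus $B=1+\|\phi\|_\infty^r$ satisfies $B=O(m^{dbr})=n^{o(1)}$. If $Z$ is binomial with parameters $m$ and $1/m$, then $\PP(Z=j+1)=\PP(V=j)/(j+1)$. Therefore,
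\begin{equation}\label{eq:cheap}
\E|\phi(Z-1)|=\sum_{i=1}^d\frac{|\E\mathcal L_i(V)|}{ib+1}=O(1/b).
\end{equation}

\emph{III) The environments.} Split $[n]$ into cells of size $m$. For each $h\in[r]$, let $W_h$ contain one uniform element of each cell, with all choices independent. Write $W=(W_1,\dots,W_r)$. A device $x\in X_\omega$ is \emph{good} if $x|_{A_u}\in W_1\times\dots\times W_r$. In a slot, put
\[
z^h_j=\one[y^{u,h}_j\in W_h],\qquad Z_h=\sum_jz^h_j.
\]
For each fixed $W$, the $z_j^h$ are independent Bernoulli$(1/m)$ variables.

In the environment $\mathcal E_W$, good devices have $\mu_x=1/2+2\Delta$. All other devices have $\mu_x=Q_x(t)=1/2$. For a listed good device, choose $Q_x(t)$ so that
\[
Q_x(t)\mu_x=\begin{cases}\frac14&\text{in a crowded slot},\\[2pt] \frac14+\Delta\big(1-\prod_h\phi(Z_h-1)\big)&\text{otherwise}.\end{cases}
\]
This is valid because $\Delta B=o(1)$, and the environment is stationary. By (\ref{eq:crowd}), (\ref{eq:cheap}), and independence over $h$, for every $W$,
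\begin{equation}\label{eq:Csmall}
C\le2\Delta T\big(m^rn^{-1/20}+O(b^{-r})\big)=O(\Delta T\ell^{-r/2}).
\end{equation}

Grants that are not live have mean reward $1/4$. A live grant to a device listed through the index $\mathbf j$ has mean reward $1/4+\Delta F_{\mathbf j}(z)$, where
\[
F_{\mathbf j}(z)=\Big(\prod_hz^h_{j_h}\Big)\Big(1-\prod_h\phi(V_h)\Big),\qquad V_h=\sum_{j\ne j_h}z^h_j.
\]
We have $|F_{\mathbf j}|\le B$. Moreover, $F_{\mathbf j}$ is orthogonal to every monomial in $z$ of degree less than $d$. To see this, set all $z^h_{j_h}$ to $1$ and factor the monomial over $h$. The conditional mean of the $h$th factor given $V_h$ is a polynomial in $V_h$ of degree less than $d$. By (\ref{eq:moment}), multiplication by $\phi(V_h)$ does not change the mean of this factor. The two terms of $F_{\mathbf j}$ therefore cancel.

Let $W'$ be an independent copy of $W$, and let $z'$ be its indicators in the same slot. Given $(W,W')$, the pairs $(z^h_j,z'^h_j)$ are independent. Their correlation is $\varrho_h=(f_h-1/m)/(1-1/m)$, where $f_h$ is the fraction of cells in which $W_h$ and $W'_h$ agree. Expanding $F_{\mathbf j}$ in the orthonormal product basis gives
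\begin{equation}\label{eq:kernel}
\big|\E[F_{\mathbf j}(z)F_{\mathbf j}(z')\mid W,W']\big|
=\Big|\sum_{|S|\ge d}\widehat F_{\mathbf j}(S)^2\prod_{(h,j)\in S}\varrho_h\Big|\le B^2\max_h|\varrho_h|^d.
\end{equation}
By Hoeffding's inequality,
\begin{equation}\label{eq:overlap}
\PP\big(\max_h|\varrho_h|>n^{-1/8}\big)\le2r\exp\big(-n^{3/4}/(2m)\big).
\end{equation}

\emph{IV) The policy cannot detect the good devices.} Let $\PP_W$ follow $\mathcal E_W$ up to and including the $N^*$th live grant, and give Bernoulli$(1/4)$ rewards afterwards. The event $\{N_\omega\ge N^*\}$ has the same probability under $\PP_W$ as in $\mathcal E_W$.

Let $I_t$ indicate that grant $t$ is one of the first $N^*$ live grants. In that case, let $\mathbf j_t$ be the first index through which the granted device is listed. Neither depends on $W$. The likelihood ratio of $\PP_W$ to $\PP_0$ satisfies $\Lambda_0=1$ and
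\[
\Lambda_t(W)=\Lambda_{t-1}(W)\big(1+\Delta I_tF_{\mathbf j_t}(z)\,\xi_t\big),\qquad\xi_t=\tfrac{16}3\big(Y_t-\tfrac14\big).
\]
Under $\PP_0$, the variable $\xi_t$ is independent of the past, the list, and the grant. It has mean zero and variance less than $6$. So $\Lambda_t(W)\Lambda_t(W')(1+6\Delta^2B^2)^{-\sum_{t'\le t}I_{t'}}$ is a nonnegative supermartingale. Since $\Delta^2N^*\le2n^{9/20}$, for large $M$,
\begin{equation}\label{eq:pair}
\E_0[\Lambda_t(W)\Lambda_t(W')]\le\exp(6\Delta^2B^2N^*)\le e^{\sqrt n}.
\end{equation}

The average $\bar\Lambda_t=\E_W\Lambda_t(W)$ is a $\PP_0$-martingale. Put $U_t=\E_0\bar\Lambda_t^2\ge1$. Whichever device is granted,
\[
(\bar\Lambda_t-\bar\Lambda_{t-1})^2\le\Delta^2\xi_t^2\sum_{\mathbf j\in[m]^r}\big(\E_W[\Lambda_{t-1}(W)F_{\mathbf j}(z)]\big)^2.
\]
Write each square as an expectation over $(W,W')$. The lists of slot $t$ are independent of the past, so (\ref{eq:kernel}) applies. For the pairs with $\max_h|\varrho_h|>n^{-1/8}$, also use (\ref{eq:overlap}) and (\ref{eq:pair}). For large $M$, this gives
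\begin{align*}
U_t-U_{t-1}&\le6\Delta^2m^rB^2\Big(n^{-d/8}U_{t-1}+2r\,e^{\sqrt n-n^{3/4}/(2m)}\Big)\\
&\le12\Delta^2m^rB^2n^{-d/8}U_{t-1}.
\end{align*}
Because $\Delta^2T=n^{qr+1/4}$ and $d/8=qr+1$, we obtain $U_T\le\exp(n^{-3/4+o(1)})$. The total variation distance between $\E_W\PP_W$ and $\PP_0$ is at most $\frac12\sqrt{U_T-1}=o(1)$. By (\ref{eq:few}), some $W$ has $\PP_W(N_\omega\ge N^*)=o(1)$. Hence $\E N_\omega=o(T)$ in $\mathcal E_W$.

\emph{V) The regret.} In each slot, $u$ lists a good device with probability at least $\beta=(1-1/e)^r$. The policy can grant a good device only by a live grant or in a crowded slot. Therefore $\bar R(T)\ge(\beta-o(1))\Delta T$. By (\ref{eq:nominal}) and (\ref{eq:Csmall}), the same bound holds for $R(T)$.

Finally, $\Delta T=n^{1/8}\sqrt{M_0T}$. With $c_a=1/(9qr)$, both $M^{c_a}\sqrt{MT}$ and $(\ln M)^aC$ are $o(\Delta T)$, the latter because $r/2>a$. This proves the theorem.
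\end{proof}

Taking $T=M^2$ shows that no policy has regret $\widetilde O(\sqrt{MT}+C)$ in all stationary environments. By Proposition~\ref{prop}, this same bound is attainable when the BS can recognize idle devices.

\section{Conclusions}\label{sec:conc}
We have determined how prediction errors and learning interact in fast uplink grant allocation. If the BS can recognize idle devices, the two costs add. If it sees only rewards, the learning overhead and the error multiplier must be traded against each other. In massive networks their optimal product is $k^{1+o(1)}$, and the proposed scheduler attains every point of the curve.

Some limits of these results should be noted. The full curve is proved optimal for constant margin and for lists that react to past grants. For lists fixed in advance, and for stationary traffic, our bounds show a polynomial loss but do not determine the whole curve. Algorithm~\ref{alg} stores distributions over exponentially many vectors, so it establishes what is statistically possible and is not a practical implementation. An efficient scheduler with the same guarantee, and the case of several grants per slot, remain open.

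\end{document}
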